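\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\vr}{vr}
\DeclareMathOperator{\dist}{dist}
\newenvironment{Proof}[1][Proof]{\par\noindent{\bf #1:} }{\hfill$\Box$\par\medskip}

\begin{document}
\title{The price of changing the norm in Lipschitz widths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lipschitz widths measure how well a compact set is approximated by Lipschitz images of the unit ball of an $n$-dimensional parameter space. We ask by what factor the Lipschitz constant must grow when this space is replaced by a prescribed normed space of dimension $m\geq n$. For $m=n$, the factor is the volume ratio of the two spaces, up to an absolute constant. For $m>n$, we prove a volumetric upper bound for all pairs of spaces. It is sharp when either space is Euclidean, when the new space is $\ell_\infty^m$, and for all pairs of $\ell_p$ spaces. In the worst case, passing to $\ell_p^m$ costs a factor of exact order $\min\{\sqrt n,\,m/(m-n)\}$.

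\noindent{\bf AMS subject classification:} 41A46, 46B06, 52A23

\noindent{\bf Key words:} Lipschitz widths, volume ratio, Lipschitz surjections
\end{abstract}

\section{Introduction}

A nonlinear approximation method usually comes with a norm on its parameters. For example, a neural network with bounded weights is a Lipschitz mapping defined on a ball of $\ell_\infty^m$. The Lipschitz width $d_n^\gamma(\cK)_X$, introduced by Petrova and Wojtaszczyk \cite{PW1} as a benchmark for such methods, allows instead the norm on $\R^n$ that best suits the compact set $\cK\subset X$. In this paper we ask how much this freedom is worth, and how many additional parameters make up for its loss.

Our starting point is \cite[Lemma 5.1]{PW2}, which states that the fixed Lipschitz width with respect to any norm $Z$ on $\R^n$ satisfies
\begin{equation}\label{start}
d^{\lambda\gamma}(\cK,Z)_X\leq d_n^\gamma(\cK)_X
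\end{equation}
with $\lambda=2n+1$. For $Z=\ell_2^n$ one may take $\lambda=2\sqrt n+1$, see \cite[Remark 5.2]{PW2}. The proof passes from a norm $Y$ to the norm $Z$ at a cost comparable to their Banach--Mazur distance. We call the least possible cost $\lambda(Z,Y)$ the \emph{price} of replacing $Y$ by $Z$, and we allow $m=\dim Z$ to exceed $n=\dim Y$.

We first show that for $m=n$ the price is equivalent to the volume ratio of the two spaces, see Theorem \ref{equal}. This can be much smaller than their distance, and it is not symmetric. For example, $\ell_2^n$ can be replaced by $\ell_\infty^n$ at a constant price, while the opposite change costs $\sqrt n$. By \cite{GMP}, the factor $2n+1$ can then always be lowered to $C\sqrt{n\log n}$.

Our main results concern the case $m>n$, where the volume ratio gives way to
\begin{equation}\label{defv}
v(Z,Y):=\min_{\|T:Z\to Y\|\leq1}\left(\frac{|B_Y|}{\big|TB_Z+\frac{m-n}{m}B_Y\big|}\right)^{1/n}.
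\end{equation}
Here $T$ is linear, $B_Y$ and $B_Z$ are the unit balls, and $|\cdot|$ is volume. We prove that $\lambda(Z,Y)\lesssim v(Z,Y)$ for all pairs, see Theorem \ref{upper}. We prove the reverse inequality for $Z=\ell_2^m$ or $\ell_\infty^m$ and every $Y$, for $Y=\ell_2^n$ and every $Z$, and for all pairs $(\ell_p^m,\ell_q^n)$, see Theorems \ref{pairs} and \ref{pq}. We also show that for $Z=\ell_p^m$, $1\leq p\leq\infty$, the best constant in \eqref{start} is
$$
\lambda\asymp\min\Big\{\sqrt n,\ \frac{m}{m-n}\Big\},
$$
and that the same holds for every $Z$ once $m-n\geq\sqrt{n\log n}$, see Theorem \ref{widths}. Thus, for $\ell_p^m$ the first $\sqrt n$ additional parameters do not lower the order of the price, while $\delta n$ of them, $0<\delta\leq 1$, bring it below $C/\delta$ for every norm.

These results are statements about Lipschitz mappings of one ball onto another. For $m=n$, the lower bound is just the area formula. For $m>n$, the Jacobian gives no information: Kaufman \cite{K} mapped a cube onto a square by a $C^1$ mapping whose derivative has rank at most one. Our main tool is a substitute for the area formula which remains valid for such mappings, see Theorem \ref{volume}.

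The existence of Lipschitz surjections under a gap in dimension was studied in \cite{KMZ,BK}. These works rely on the theorem of Mendel and Naor \cite{MN} that a compact metric space has a subset carrying a $(1-\e)$ fraction of its dimension which embeds into an ultrametric space with distortion $O(1/\e)$. The case $T=0$ of our upper bound is a quantitative version of this idea. Volume ratios also appear in Naor's study of random partitions of normed spaces \cite{N}. We know of no earlier determination of the best Lipschitz constant of a surjection between high dimensional balls, and of no earlier lower bound for it that grows with $n$ when $m>n$.

We fix notation in \S\ref{S2}. In \S\ref{S3} we pass from widths to surjections and settle the case $m=n$. The upper and lower bounds for $m>n$ are proved in \S\ref{S4} and \S\ref{S5}, and are matched in \S\ref{S6}. What remains open is stated in \S\ref{S7}, and two technical proofs are given in \S\ref{S8}.

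\section{Preliminaries}\label{S2}

The letters $C,c$ denote positive absolute constants, not necessarily the same at each occurrence. We write $A\lesssim B$ for $A\leq CB$, and $A\asymp B$ if also $B\lesssim A$. Logarithms are natural unless a base is shown. Throughout, $Y=(\R^n,\|\cdot\|_Y)$ and $Z=(\R^m,\|\cdot\|_Z)$, where $m\geq n\geq2$, and
$$
k:=m-n,\qquad \e:=k/m .
$$
We set $1/0=\infty$. Since $\e^{-\e}\leq e$, we have $(a/\e)^k\leq(ea)^m$ for $a\geq1$ and $k\geq 1$. The radial retraction $R_Y(y):=y/\max\{1,\|y\|_Y\}$ onto $B_Y$ is $2$-Lipschitz.

\subsection{Lipschitz widths}

For a compact subset $\cK$ of a Banach space $X$ and $\gamma>0$, the fixed Lipschitz width and the Lipschitz width are, see \cite{PW1},
$$
d^\gamma(\cK,Y)_X:=\inf_\Phi\,\sup_{f\in\cK}\,\inf_{y\in B_Y}\|f-\Phi(y)\|_X,\qquad
d_n^\gamma(\cK)_X:=\inf_{\dim Y=n}d^\gamma(\cK,Y)_X,
$$
where $\Phi:B_Y\to X$ runs over the $\gamma$-Lipschitz mappings. We define $\lambda(Z,Y)$ as the infimum of all $\lambda>0$ such that
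$$
d^{\lambda\gamma}(\cK,Z)_X\leq d^\gamma(\cK,Y)_X\quad\text{for all }X,\ \cK,\ \gamma,
$$
and $\lambda_n(Z)$ as the infimum of all $\lambda$ for which \eqref{start} holds for all $X,\cK,\gamma$. Since the widths are monotone in $\gamma$,
\begin{equation}\label{sup}
\lambda_n(Z)=\sup_{\dim Y=n}\lambda(Z,Y).
\end{equation}

\subsection{Volumes}

Let $\cT$ be the set of linear mappings $T:Z\to Y$ of norm at most one. For $m=n$, the \emph{volume ratio} is
$$
\vr(Y,Z):=\min_{T\in\cT}\big(|B_Y|/|TB_Z|\big)^{1/n}=v(Z,Y).
$$
It is submultiplicative and does not exceed the Banach--Mazur distance. For $m\geq n$, let $Z'$ be the space whose unit ball is the projection of $B_Z$ onto the first $n$ coordinates. Directly from \eqref{defv},
\begin{equation}\label{vbounds}
1/2\leq v(Z,Y)\leq\min\{\vr(Y,Z'),\,1/\e\}.
\end{equation}

All convex sets below are compact and symmetric about the origin, unless explicitly translated. For such a set $K\subset\R^n$, we denote its support function by $h_K$ and the mean of $h_K$ over the Euclidean unit sphere by $w(K)$. The functional $w$ is linear under Minkowski combinations. We use Urysohn's inequality and a consequence of the Cauchy--Schwarz inequality,
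\begin{equation}\label{ury}
|K|\leq w(K)^n|B_2^n|,\qquad w(TB_2^m)\leq\|T\|_{HS}/\sqrt n .
\end{equation}
Here $B_p^n$ is the unit ball of $\ell_p^n$, so that $|B_p^n|^{1/n}\asymp n^{-1/p}$, and $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. Classical results quoted by name can be found in \cite{P,S,TJ}.

\section{Changes of norm are Lipschitz surjections}\label{S3}

Let $L(Z,Y)$ be the infimum of the Lipschitz constants of the mappings $F:B_Z\to Y$ with $F(B_Z)\supset B_Y$.

\begin{lemma}\label{reduce}
We have $1\leq L(Z,Y)\leq\lambda(Z,Y)\leq2L(Z,Y)$.
\end{lemma}
\begin{Proof}
The first inequality follows by comparing diameters. If $\lambda>\lambda(Z,Y)$, we take $X=Y$, $\cK=B_Y$, $\gamma=1$ and obtain $d^\lambda(B_Y,Z)_Y=0$. A minimizing sequence of $\lambda$-Lipschitz mappings is uniformly bounded, so a subsequence converges uniformly, and the image of the limit contains $B_Y$. Finally, let $F$ be $a$-Lipschitz with $F(B_Z)\supset B_Y$, and let $\Phi:B_Y\to X$ be $\gamma$-Lipschitz. Then $\Phi\circ R_Y\circ F$ is $2a\gamma$-Lipschitz and has the same image as $\Phi$.
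\end{Proof}

The next lemma is a variant of \cite[Lemma 4.1]{PW1}.

\begin{lemma}\label{glue}
Let $\Omega_i\subset Z$ be disjoint open sets, and let $G,u_i:Z\to Y$ be $a$-Lipschitz. If $G$ is constant on each $\Omega_i$ and $u_i$ vanishes outside $\Omega_i$, then $G+\sum_iu_i$ is $a$-Lipschitz.
\end{lemma}
\begin{Proof}
The mapping is $a$-Lipschitz on each $\overline{\Omega}_i$ and on $Z\setminus\bigcup_i\Omega_i$. Any segment can be divided into at most three segments, each of which has both endpoints in one of these sets.
\end{Proof}

It follows that exponentially many mappings can be merged into one at a constant cost.

\begin{lemma}\label{merge}
If the images of $a$-Lipschitz mappings $F_1,\dots,F_N:B_Z\to Y$ cover $B_Y$, then
$$L(Z,Y)\leq5(1+4a)N^{1/m}.$$
\end{lemma}
\begin{Proof}
We may assume that every image meets $B_Y$, so that $\|F_i\|_Y\leq1+2a$. The mapping
$$
u_i(x):=\min\{1,(2-\|x\|_Z)_+\}\,F_i(R_Zx)
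$$
extends $F_i$ to $Z$, is $(1+4a)$-Lipschitz, and vanishes for $\|x\|_Z\geq2$. By comparison of volumes, $4N^{1/m}B_Z$ contains points $x_1,\dots,x_N$ at mutual distances at least $4$. By Lemma \ref{glue}, $\sum_iu_i(\cdot-x_i)$ is $(1+4a)$-Lipschitz. The image of $5N^{1/m}B_Z$ under this mapping contains $B_Y$, and it remains to rescale.
\end{Proof}

\begin{theorem}\label{equal}
If $\dim Z=\dim Y$, then
$$
\vr(Y,Z)\leq\lambda(Z,Y)\leq150\vr(Y,Z).
$$
\end{theorem}
\begin{Proof}
If $F:B_Z\to Y$ is $1$-Lipschitz, then $DF\in\cT$ almost everywhere, and the area formula gives
\begin{equation}\label{area}
|F(B_Z)|\leq\int_{B_Z}|\det DF|\leq\max_{T\in\cT}|TB_Z|.
\end{equation}
Hence $L(Z,Y)\geq\vr(Y,Z)$. Now let $T$ attain this maximum, and take a maximal family $y_1,\dots,y_N\in B_Y$ for which the sets $y_i+\frac12TB_Z$ are disjoint. These sets lie in $\frac32B_Y$, so $N^{1/n}\leq3\vr(Y,Z)$. The images of the mappings $x\mapsto y_i+Tx$ cover $B_Y$, and we apply Lemmas \ref{merge} and \ref{reduce}.
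\end{Proof}

\section{Upper bounds in the presence of additional parameters}\label{S4}

\subsection{A random Lipschitz mapping}

Let $k\geq1$ and $v:=v(Z,Y)$. We cut $Z$ into pieces at many scales and add to a linear mapping an independent random shift on each piece. The gaps between the pieces have relative size about $\e$, and the $k$ additional dimensions compensate for the volume lost in them. The partitions are those of \cite{CKR}; see \cite{NT} for their use at all scales simultaneously.

\medskip\noindent\underline{\bf The linear part.}
Let $T_0\in\cT$ attain the minimum in \eqref{defv}. By John's theorem, we may choose coordinates in which $B_2^m\subset B_Z\subset\sqrt mB_2^m$ and $B_2^n\subset B_Y\subset\sqrt nB_2^n$. We obtain $T$ from $T_0$ by adding $\e/\sqrt m$ to each of its $n$ singular values. Since $1/m\leq\e\leq1$,
\begin{equation}\label{T}
\|T-T_0\|_{Z\to Y}\leq\e,\qquad\|T\|_{Z\to Y}\leq2,\qquad TB_Z\supset m^{-2}B_Y.
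\end{equation}
The set $V:=\{z\in B_Z:\|Tz\|_Y\leq\e\}$ satisfies
\begin{equation}\label{V}
|V|\leq2^m(5\e v)^n|B_Z|.
\end{equation}
Indeed, take a maximal family $z_1,\dots,z_N\in B_Z$ with $\|T_0z_i-T_0z_j\|_Y>4\e$ for $i\ne j$. Since $T_0V\subset2\e B_Y$, the sets $z_i+V\subset2B_Z$ are disjoint, and $N|V|\leq2^m|B_Z|$. The sets $T_0z_i+5\e B_Y$ cover $T_0B_Z+\e B_Y$, so $v^{-n}\leq N(5\e)^n$, and \eqref{V} follows.

\medskip\noindent\underline{\bf The partitions.}
We set
$$
\beta:=\e/20,\qquad J:=6m^2,\qquad\delta_j:=\beta2^{-j},\qquad r:=\delta_J/(2m^2).
$$
For each level $j=1,\dots,J$ we take an independent Poisson process of unit intensity on $Z\times(0,\infty)$, and regard the last coordinate as time. The \emph{cell} of a point $(z,s)$ of this process is the open ball of radius $2^{-j}$ about $z$, minus the closed balls of the same radius about all earlier points. Almost surely, the cells of one level are open and disjoint.

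We call $x\in Z$ \emph{$j$-good} if the earliest point of level $j$ with $\|z-x\|_Z\leq(1+3\beta)2^{-j}$ satisfies $\|z-x\|_Z<(1-3\beta)2^{-j}$. In that case $x+3\delta_jB_Z$ lies in the cell of this point. The probability that $x$ is $j$-good is
\begin{equation}\label{kappa}
\kappa:=\Big(\frac{1-3\beta}{1+3\beta}\Big)^m\geq\exp\Big(-\frac{6\beta m}{1-9\beta^2}\Big)\geq2^{-k/2}.
\end{equation}
For two points at distance at least $3\cdot2^{-j}$, these events involve disjoint parts of the process and are independent. Let $A$ be the set of all $x\in B_Z$ that are $j$-good for every $j\leq J$.

\medskip\noindent\underline{\bf The nonlinear part.}
We define families $\cF_1,\dots,\cF_J$ of disjoint open sets. The family $\cF_1$ consists of the nonempty cells of level $1$. The \emph{core} of $\Omega\in\cF_j$ is $\{x:\dist(x,Z\setminus\Omega)>\delta_j\}$, and $\cF_{j+1}$ consists of the nonempty intersections of these cores with the cells of level $j+1$. Given the partitions, we take independent vectors $\eta_{j,\Omega}$, uniform in $B_Y$, and $\zeta$, uniform in $5B_Y$, and put
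$$
H(x):=\sum_{j=1}^J\sum_{\Omega\in\cF_j}\min\{\delta_j,\dist(x,Z\setminus\Omega)\}\,\eta_{j,\Omega},\qquad F(x):=\zeta+Tx+H(x).
$$
The sum over the levels preceding $j$ is constant on each member of $\cF_j$. By Lemma \ref{glue} and induction, $H$ is $1$-Lipschitz, and so $F$ is $3$-Lipschitz.

\begin{lemma}\label{second}
For every $y\in B_Y$ we have $\PP\big(y+rB_Y\subset F(2B_Z)\big)\geq C^{-m}v^{-n}$.
\end{lemma}
\begin{Proof}
This is a second moment computation, carried out in the Appendix.
\end{Proof}

\subsection{The upper bound}

\begin{theorem}\label{upper}
For all normed spaces with $\dim Z\geq\dim Y$ we have $\lambda(Z,Y)\lesssim v(Z,Y)$.
\end{theorem}
\begin{Proof}
By Theorem \ref{equal}, we may assume that $k\geq1$. The ball $B_Y$ has an $r$-net with at most $(3/r)^n\leq e^{Cm^3}$ points. Take $N$ independent copies $F_i$ of $F$. By Lemma \ref{second}, the probability that the sets $F_i(2B_Z)$ do not cover $B_Y$ is at most $\exp(Cm^3-NC^{-m}v^{-n})$. This is less than one for some $N\leq C_1^mv^n$, with $C_1$ absolute. Lemma \ref{merge}, applied to the mappings $x\mapsto F_i(2x)$, gives $L(Z,Y)\lesssim v^{n/m}$, and $v^{n/m}\leq2v$ because $v\geq1/2$.
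\end{Proof}

\section{Lower bounds via the volume of Lipschitz images}\label{S5}

When $m>n$, the points of $B_Z$ that are needed to cover $B_Y$ may form a null set. The following lemma finds a scale at which a measure on such a set is close to a slowly varying density.

\begin{lemma}\label{scale}
Let $k\geq1$, and let $\mu$ be a probability measure on $B_Z$ such that $\mu(x+sB_Z)\leq as^n$ for some $a<\infty$ and all $x\in Z$, $s>0$. Then there are $t\geq m$ and a $t$-Lipschitz function $\varphi:Z\to\R$ such that $e^{-\varphi}$ is the density of a random vector $\xi$ with finite first moment,
\begin{equation}\label{close}
\E\psi(\xi)\leq\int\psi\,d\mu+\frac{2k}{t}\quad\text{for every $1$-Lipschitz }\psi:Z\to\R,
\end{equation}
and
\begin{equation}\label{entxi}
\E\varphi(\xi)\leq\log|B_Z|+3m-2k\log(t/m).
\end{equation}
\end{lemma}
\begin{Proof}
See the Appendix.
\end{Proof}

For a convex body $P\subset B_Z$, let $\cM(P)$ be the family of all finite Minkowski combinations
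$$
M=\sum_ia_iT_iP,\qquad T_i\in\cT,\quad a_i\geq0,\quad\sum_ia_i=1.
$$
All these sets lie in $B_Y$. The next theorem is our replacement for \eqref{area}. Step 2 of its proof is an anisotropic $L_1$ form of an argument from statistics, known as Efroimovich's inequality \cite{E}.

\begin{theorem}\label{volume}
For every $1$-Lipschitz mapping $F:B_Z\to Y$ and every symmetric convex body $P\subset B_Z$,
$$
|F(B_Z)|\leq C^m\,\frac{|B_Z|}{|P|}\,\sup_{M\in\cM(P)}|M+\e B_Y|.
$$
\end{theorem}
\begin{Proof}
For $k=0$ this follows from \eqref{area}, so let $k\geq1$. Replacing $F$ by $\frac12F\circ R_Z$, which costs a factor $2^n$, we may assume that $F$ is $1$-Lipschitz on all of $Z$. We may also assume that $D:=F(B_Z)$ has positive volume. Using a Borel right inverse of $F|_{B_Z}$, we choose a probability measure $\mu$ on $B_Z$ whose image under $F$ is uniform on $D$. Then $\mu(x+sB_Z)\leq s^n|B_Y|/|D|$, and Lemma \ref{scale} provides $t$, $\varphi$ and $\xi$. We add noise to $F(\xi)$ and estimate the entropy of the sum from both sides.

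\medskip\noindent\underline{\bf Step 1: the noise.}
By Blaschke's theorem, the Hausdorff closure of $\{M+\e B_Y:M\in\cM(P)\}$ contains a body $Q$ of maximal volume, and $Q\supset\e B_Y$. For $T\in\cT$ and $s>0$, the set $(Q+sTP)/(1+s)$ lies in a member of this closure. Hence $|Q+sTP|\leq(1+s)^n|Q|$. We differentiate at $s=0$ and obtain from Minkowski's formula that
\begin{equation}\label{mink}
\int_{\partial Q}h_{TP}(\nu)\,d\mathcal H^{n-1}\leq n|Q|,
\end{equation}
where $\nu$ is the outer unit normal. Let $\|\cdot\|_Q$ be the norm with unit ball $Q$ and $\Gamma$ its gradient. Let $W$ be independent of $\xi$, with density
$$
g(y):=\frac{t^n}{n!\,|Q|}e^{-t\|y\|_Q}.
$$
The vector $W/\|W\|_Q$ has distribution $h_Q(\nu)\,d\mathcal H^{n-1}/(n|Q|)$ on $\partial Q$, where $\Gamma=\nu/h_Q(\nu)$ almost everywhere. Thus \eqref{mink} says that
\begin{equation}\label{score}
\E\,h_{TP}(\Gamma(W))\leq1,\qquad T\in\cT.
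\end{equation}
Also, $\E\|W\|_Q=n/t$ and $n!\leq m^n$, so
\begin{equation}\label{entW}
-\E\log g(W)\leq\log|Q|+n-n\log(t/m).
\end{equation}

\noindent\underline{\bf Step 2: the entropy from above.}
The vector $S:=F(\xi)+W$ has density $\rho(y):=\E g(y-F(\xi))$. The conditional density of $\xi$ given $S=y$ is
\begin{equation}\label{bayes}
u_y(x):=e^{-\varphi(x)}g(y-F(x))/\rho(y).
\end{equation}
The function $\log\rho$ is $t$-Lipschitz with respect to $\|\cdot\|_Q$. Therefore $\log u_y(x)$ is Lipschitz in $(x,y)$, each $u_y$ belongs to $W^{1,1}(\R^m)$, and all expectations below are finite. For almost all $(x,y)$,
$$
\nabla_x\log u_y(x)=-\nabla\varphi(x)+t\,DF(x)^*\,\Gamma(y-F(x)).
$$
Since $P\subset B_Z$, we have $h_P(\nabla\varphi)\leq t$. Moreover, $DF(\xi)\in\cT$ almost surely, and $h_P(T^*\theta)=h_{TP}(\theta)$. Conditioning on $\xi$ and using \eqref{score}, we get
\begin{equation}\label{fisher}
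\int\rho(y)\int h_P(\nabla u_y)\,dx\,dy=\E\,h_P\big((\nabla\log u_S)(\xi)\big)\leq2t.
\end{equation}
The anisotropic Sobolev inequality, see \cite{G}, states that $m|P|^{1/m}\|u\|_{L_{m/(m-1)}}\leq\int h_P(\nabla u)$ for $u\in W^{1,1}(\R^m)$. For a probability density $u$, together with Jensen's inequality it gives
$$
\int u\log u\leq m\log\|u\|_{L_{m/(m-1)}}\leq m\log\Big(\frac1m\int h_P(\nabla u)\Big)-\log|P|.
$$
We apply this to $u_y$ and integrate against $\rho$. By \eqref{fisher} and the concavity of the logarithm,
$$
\E\log u_S(\xi)\leq m\log(2t/m)-\log|P|.
$$
Combining this with \eqref{bayes}, \eqref{entxi} and \eqref{entW}, we arrive at
\begin{align}
-\E\log\rho(S)&=\E\varphi(\xi)-\E\log g(W)+\E\log u_S(\xi)\nonumber\\
&\leq\log\frac{|B_Z||Q|}{|P|}+5m-k\log\frac tm\ \leq\ \log\frac{|B_Z||Q|}{|P|}+5m.\label{above}
\end{align}

\noindent\underline{\bf Step 3: the entropy from below.}
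Since $Q\supset\e B_Y$, the function $x\mapsto\log\rho(F(x))$ is $(t/\e)$-Lipschitz on $Z$. By \eqref{close} and Jensen's inequality,
$$
\E\log\rho(S)\leq\E\log\rho(F(\xi))+t\,\E\|W\|_Q\leq\frac1{|D|}\int_D\log\rho+\frac{2k}{\e}+n\leq-\log|D|+3m.
$$
Together with \eqref{above}, this gives $|D|\leq e^{8m}|B_Z||Q|/|P|$.
\end{Proof}

After rescaling, the theorem gives for $n\leq m\leq2n$ the inequality
\begin{equation}\label{lower}
L(Z,Y)^{-n}\leq C^n\,\frac{|B_Z|}{|P|}\,\sup_{M\in\cM(P)}\frac{|M+\e B_Y|}{|B_Y|}.
\end{equation}
We will use the following special case several times.

\begin{cor}\label{mean}
Let $n\leq m\leq2n$, and let $P\subset B_Z$ be a symmetric convex body with $|B_Z|\leq C^n|P|$. Assume that for some $R>0$ the ball $B_Y$ is covered by $C^n$ translates of $RB_2^n$, and that $|RB_2^n|\leq C^n|B_Y|$. If $w(TP)\leq\omega R$ for all $T\in\cT$, then
$$
\lambda(Z,Y)\gtrsim\min\{1/\omega,\,1/\e\}.
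$$
\end{cor}
\begin{Proof}
Every $M\in\cM(P)$ has $w(M)\leq\omega R$. By \eqref{ury},
$$|M+\e B_Y|\leq C^n|M+\e RB_2^n|\leq C^n(\omega+\e)^n|RB_2^n|,$$
and we apply \eqref{lower}.
\end{Proof}

\section{Sharp estimates for the price}\label{S6}

If $m>2n$, then $1/\e<2$, and all lower bounds in this section follow from $\lambda(Z,Y)\geq1$ and \eqref{vbounds}. We therefore assume that $m\leq2n$ when proving them.

\subsection{Pairs of norms}

\begin{theorem}\label{pairs}
We have $\lambda(Z,Y)\asymp v(Z,Y)$ for all $m\geq n$ in each of the following cases:

{\rm(i)} $Z=\ell_2^m$ and $Y$ is arbitrary;

{\rm(ii)} $Z=\ell_\infty^m$ and $Y$ is arbitrary;

{\rm(iii)} $Y=\ell_2^n$ and $Z$ is arbitrary.
\end{theorem}
\begin{Proof}
By Theorems \ref{equal} and \ref{upper}, it is enough to bound the right side of \eqref{lower} by $C^nv^{-n}$ when $k\geq1$, where $v:=v(Z,Y)$.

\medskip\noindent\underline{\bf Case (i).}
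Take $P=B_2^m$. For $M=\sum a_iT_iP\in\cM(P)$,
$$
h_M(\theta)=\sum a_i\|T_i^*\theta\|_2\leq\Big(\sum a_i\|T_i^*\theta\|_2^2\Big)^{1/2}\leq h_{B_Y}(\theta).
$$
Thus $M$ lies in a possibly degenerate ellipsoid contained in $B_Y$. This ellipsoid is $TB_2^m$ for some $T\in\cT$, and so $|M+\e B_Y|\leq v^{-n}|B_Y|$.

\medskip\noindent\underline{\bf Case (ii).}
Take $P=B_\infty^m$. Every $M\in\cM(P)$ is a zonotope, that is, a finite sum of segments. Reis and Rothvoss \cite{RR} proved that for each zonotope $M\subset\R^n$ and $0<\delta\leq1/2$ there is a sum of $O(n/\delta^2)$ segments lying between $(1-\delta)M$ and $(1+\delta)M$. Hence there is $M'=\sum_{j=1}^N[-u_j,u_j]$ with $N\leq Cn$ and $M'\subset M\subset3M'$.

For $y\in M'$, an extreme point of $\{a\in[-1,1]^N:\sum a_ju_j=y\}$ has at most $n$ coordinates different from $\pm1$. So $M'$ is covered by at most $3^N$ translates of sets $\sum_{j\in I}[-u_j,u_j]$ with $\#I\leq n$. Each of these sets lies in $B_Y$, and therefore equals $TB_\infty^m$ for some $T\in\cT$. It follows that $|M+\e B_Y|\leq3^{n+N}v^{-n}|B_Y|$.

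\medskip\noindent\underline{\bf Case (iii).}
Choose coordinates in which $B_2^m$ is the ellipsoid of minimal volume containing $B_Z$. By John's theorem, the identity equals $\sum c_iz_i\otimes z_i$ with $z_i\in B_Z$, $c_i>0$ and $\sum c_i=m$. Hence $\|T\|_{HS}^2=\sum c_i\|Tz_i\|_2^2\leq m$ for $T\in\cT$. Take $P:=B_Z\cap\e B_2^m$. By \eqref{ury}, $w(TP)\leq\sqrt2\,\e$, and
\begin{equation}\label{iii}
|M+\e B_2^n|\leq(3\e)^n|B_2^n|,\qquad M\in\cM(P).
\end{equation}
The projection $\pi$ onto the first $n$ coordinates belongs to $\cT$, and $B_Z\subset\pi B_Z\times B_2^k$. The first factor is covered by at most $|\pi B_Z+\frac\e4B_2^n|/|\frac\e4B_2^n|\leq(4/\e)^nv^{-n}$ Euclidean balls of radius $\e/2$. The second is covered by at most $(5/\e)^k\leq C^m$ such balls. Thus $B_Z$ is covered by $C^n(\e v)^{-n}$ translates of $\e B_2^m$. By the Brunn--Minkowski inequality and symmetry, each translate meets $B_Z$ in volume at most $|P|$. So $|B_Z|/|P|\leq C^n(\e v)^{-n}$, which together with \eqref{iii} gives the required bound.
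\end{Proof}

For $\ell_p$ spaces the answer is explicit, with the exponent $\alpha$ given in Table \ref{tab}.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|}
\hline
range of $p,q$&$\alpha=\alpha(p,q)$\\ \hline\hline
$q\leq p$&$0$\\ \hline
$p\leq q\leq2$ \ or \ $2\leq p\leq q$&$1/p-1/q$\\ \hline
$p\leq2\leq q$&$\max\{1/p-1/2,\ 1/2-1/q\}$\\ \hline
\end{tabular}
\caption{The exponent in the price of replacing $\ell_q^n$ by $\ell_p^m$.}\label{tab}
\end{table}

\begin{theorem}\label{pq}
For all $1\leq p,q\leq\infty$ and $m\geq n$,
$$
\lambda(\ell_p^m,\ell_q^n)\asymp v(\ell_p^m,\ell_q^n)\asymp\min\Big\{n^{\alpha(p,q)},\ \frac m{m-n}\Big\}.
$$
\end{theorem}
\begin{Proof}
We have $\vr(\ell_q^n,\ell_p^n)\lesssim n^\alpha$. For $q\leq p$ this follows from $n^{1/p-1/q}B_p^n\subset B_q^n$, and for $p<q$ the Banach--Mazur distance is of order $n^\alpha$, see \cite[\S37]{TJ}. By Theorem \ref{upper} and \eqref{vbounds}, it remains to bound $\lambda$ from below when $p<q$.

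Let $T\in\cT$. Its columns lie in $B_q^n$ and its rows in $B_{p'}^m$, where $1/p+1/p'=1$. Therefore
$$
\|T\|_{HS}\leq m^{1/2+\tau},\qquad\tau:=\min\{(1/2-1/q)_+,(1/p-1/2)_+\}=1/p-1/q-\alpha.
$$
Take $P:=m^{-1/p}B_\infty^m$ and $R:=n^{1/2-1/q}$. Since $P\subset m^{1/2-1/p}B_2^m$, \eqref{ury} gives $w(TP)\lesssim n^{-\alpha}R$. The cube $n^{-1/q}B_\infty^n$ lies in both $B_q^n$ and $RB_2^n$, and its volume is within a factor $C^n$ of theirs. In particular, $C^n$ of its translates cover $B_q^n$. Corollary \ref{mean} now applies with $\omega=Cn^{-\alpha}$.
\end{Proof}

\subsection{Lipschitz widths with a prescribed norm}

We now find the best constant in \eqref{start}. A norm is called unconditional if it is invariant under changes of sign of the coordinates.

\begin{theorem}\label{widths}
Let $\dim Z=m\geq n$.

{\rm(i)} If $Z$ is unconditional, in particular if $Z=\ell_p^m$, then
$$\lambda_n(Z)\asymp\min\Big\{\sqrt n,\ \frac m{m-n}\Big\}.$$

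{\rm(ii)} For every $Z$,
$$
\min\Big\{\sqrt{\frac n{\log n}},\ \frac m{m-n}\Big\}\lesssim\lambda_n(Z)\lesssim\min\Big\{\sqrt{n\log n},\ \frac m{m-n}\Big\}.
$$
In particular, $\lambda_n(Z)\asymp m/(m-n)$ for every $Z$ when $m-n\geq\sqrt{n\log n}$.
\end{theorem}
\begin{Proof}
For the upper bounds, by \eqref{sup}, \eqref{vbounds} and Theorem \ref{upper}, we only need to estimate $\vr(Y,Z')$. For the lower bounds, we find a space $Y$ to which Corollary \ref{mean} applies.

\medskip\noindent\underline{\bf Case (i).}
By Lozanovskii's theorem, there is a diagonal matrix $\Delta$ with $\Delta B_\infty^m\subset B_Z\subset m\Delta B_1^m$. The volumes of the inner and outer bodies differ by the factor $m^m/m!\leq e^m$. The same theorem, applied to the unconditional space $Z'$, gives $\vr(\ell_1^n,Z')\leq e$. If $B_2^n$ is the ellipsoid of minimal volume containing $B_Y$, the Dvoretzky--Rogers lemma provides $n$ points of $B_Y$ with determinant at least $(n!/n^n)^{1/2}$. Hence $\vr(Y,\ell_1^n)\lesssim\sqrt n$, and so $\vr(Y,Z')\lesssim\sqrt n$.

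For the lower bound we use the space of Figiel and Johnson \cite{FJ}; see also \cite{B}. By Kashin's theorem, there is an $n$-dimensional subspace $Y\subset\ell_\infty^{2n}$ on which $\|y\|_1\geq c\sqrt n\,\|y\|_2$. We give it the Euclidean structure of $\R^{2n}$. Then $B_Y\subset RB_2^n$ with $R=\sqrt{2n}$, and $|B_Y|\geq2^n$ by Vaaler's theorem \cite{V}. Take $P:=\Delta B_\infty^m$. For $T\in\cT$, the set $TP=\sum_j[-u_j,u_j]$ lies in $B_\infty^{2n}$, so $\sum_j\|u_j\|_1\leq2n$. Therefore
$$
w(TP)\leq n^{-1/2}\sum_j\|u_j\|_2\lesssim1,
$$
and we may take $\omega=C/\sqrt n$.

\medskip\noindent\underline{\bf Case (ii).}
It is proved in \cite[Theorem 1.1]{GMP} that the volume ratio of any two convex bodies in $\R^n$ is at most $C\sqrt{n\log(n+1)}$. This gives the upper bound.

For the lower bound, note that $T\mapsto w(TB_Z)$ is a norm on the space of $n\times m$ matrices. Its unit sphere has a $\frac1{4n}$-net with at most $(9n)^{mn}$ elements. A symmetric convex set $K$ satisfies $h_K\leq n\,w(K)$ on the Euclidean unit sphere, because $w([-y,y])\geq\|y\|_2/n$. So a random unit vector $\theta$ satisfies $h_K(\theta)\geq w(K)/2$ with probability at least $1/(2n)$. By a union bound, there are unit vectors $\theta_1,\dots,\theta_N$, with $N\leq Cn^3\log n$, such that $\max_ih_{TB_Z}(\theta_i)\geq1/2$ for every $T$ in the net. Passing from a matrix of norm one to a nearest element of the net changes $h_{TB_Z}(\theta_i)$ by at most $1/4$. Hence
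$$
w(TB_Z)\leq4\max_ih_{TB_Z}(\theta_i)\quad\text{for all matrices }T.
$$
We define $Y$ by
$$
B_Y:=\{y\in B_2^n:\ |\langle y,\theta_i\rangle|\leq b,\ i=1,\dots,N\},\qquad b:=\sqrt{2\log(4N)/n}.
$$
Each constraint removes at most the fraction $2e^{-nb^2/2}=1/(2N)$ of $B_2^n$, so $|B_Y|\geq|B_2^n|/2$. Every $T\in\cT$ has $w(TB_Z)\leq4b$. We take $P=B_Z$, $R=1$ and $\omega=4b\lesssim\sqrt{(\log n)/n}$.
\end{Proof}

\section{Conclusion}\label{S7}

The price of changing the norm on the parameters is governed by volume. With the same number of parameters it is the volume ratio. With $(1+\delta)n$ parameters, $0<\delta\leq1$, any prescribed norm does as well as the best norm on $\R^n$ after the Lipschitz constant is multiplied by $C/\delta$. For $\delta\geq\sqrt{(\log n)/n}$, this order cannot be improved for any norm. These estimates matter for widths with a bounded or slowly growing Lipschitz constant. They do not alter the rates for neural networks in \cite{PW2}, which are insensitive to polynomial factors in $\gamma$.

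Two points remain open. We have not proved that $\lambda(Z,Y)\gtrsim v(Z,Y)$ for arbitrary pairs with $n<m<2n$, since Theorem \ref{volume} involves averages of linear images rather than a single one. We also do not know whether the logarithms in Theorem \ref{widths}(ii) are needed. By Theorem \ref{equal}, removing the upper one for $m=n$ is equivalent to the bound $\vr(Y,Z)\lesssim\sqrt n$ for all pairs, which is left open in \cite{GMP}.

\section{Appendix}\label{S8}

\begin{Proof}[Proof of Lemma \ref{second}]
Let $x\in A$. For every $j\leq J$, the open ball of radius $3\delta_j$ about $x$ lies in a set $\Omega_j(x)\in\cF_j$. Indeed, this ball lies in a cell of level $j$, and for $j\geq2$ it lies in the core of $\Omega_{j-1}(x)$ by induction, since $3\delta_{j-1}-3\delta_j>\delta_{j-1}$. Consequently,
\begin{equation}\label{H}
H=\sum_{j=1}^J\delta_j\,\eta_{j,\Omega_j(x)}\quad\text{on }x+\delta_JB_Z,
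\end{equation}
and \eqref{T} gives $F(2B_Z)\supset F(x)+\delta_JTB_Z\supset F(x)+2rB_Y$. It is therefore enough to show that
$$
\Xi:=\big|\{x\in A:\ \|F(x)-y\|_Y\leq r\}\big|
$$
is positive with probability at least $C^{-m}v^{-n}$.

For $x\in B_Z$ we have $\|y-Tx-H(x)\|_Y\leq4$. So, given everything except $\zeta$, the event $\|F(x)-y\|_Y\leq r$ has probability $(r/5)^n$. Hence
\begin{equation}\label{moments}
\E\,\Xi=(r/5)^n\kappa^J|B_Z|,\qquad\E\,\Xi^2\leq(r/5)^n\int_{B_Z}\int_{B_Z}\PP(\cE)\,dx\,dx',
\end{equation}
where $\cE=\cE(x,x')$ is the event that $x,x'\in A$ and $\|T(x-x')+H(x)-H(x')\|_Y\leq2r$. We split $\cE$ into the events $\cE_j$, on which $j$ is the first level with $\Omega_j(x)\neq\Omega_j(x')$, and the event $\cE_*$, on which there is no such level.

\medskip\noindent\underline{\bf Case 1: the event $\cE_j$.}
On this event,
$$3\delta_j\leq\|x-x'\|_Z\leq2^{2-j}.$$
The first inequality holds because $x'\notin\Omega_j(x)$. The second holds because both points lie in one cell of level $j-1$, or in $B_Z$ if $j=1$. By \eqref{H}, $\|H(x)-H(x')\|_Y\leq4\delta_j$, so $\|T(x-x')\|_Y\leq5\delta_j$. Thus $\cE_j$ is empty unless $x-x'\in2^{2-j}V$ and $\|x-x'\|_Z\geq3\delta_j$.

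Fix such a pair and let $l:=\lceil\log_2(1/\beta)\rceil$. At every level $i\geq j+l$, the two points are $i$-good independently, so $\PP(x,x'\in A)\leq\kappa^{2J-j-l}$. The vector $\eta_{j,\Omega_j(x)}$ enters $H(x)-H(x')$ with coefficient $\delta_j$. Given the partitions and all the other vectors, the inequality defining $\cE$ therefore has probability at most $(2r/\delta_j)^n$. By \eqref{V},
$$
\iint\PP(\cE_j)\leq|B_Z|\,2^{(2-j)m}|V|\,\kappa^{2J-j-l}\Big(\frac{2r}{\delta_j}\Big)^n\leq C^mv^nr^n\kappa^{2J}|B_Z|^2\cdot2^{-jk}\kappa^{-j-l}.
$$
By \eqref{kappa}, $2^{-jk}\kappa^{-j}\leq2^{-j/2}$ and $\kappa^{-l}\leq(40/\e)^{k/2}\leq C^m$. So the sum over $j$ is at most $C^mv^nr^n\kappa^{2J}|B_Z|^2$.

\medskip\noindent\underline{\bf Case 2: the event $\cE_*$.}
Now $\|x-x'\|_Z\leq2^{1-J}$ and $\PP(\cE_*)\leq\kappa^J$. Since $2^{-J}\leq40m^3r$ and $2^{-Jk}\kappa^{-J}\leq2^{-3m^2}\leq m^{-3n}$,
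$$
\iint\PP(\cE_*)\leq2^{(1-J)m}\kappa^J|B_Z|^2\leq80^mr^n\kappa^{2J}|B_Z|^2.
$$

Since $v\geq1/2$, the two cases and \eqref{moments} give $\E\,\Xi^2\leq C^mv^n(\E\,\Xi)^2$. The lemma follows from $\PP(\Xi>0)\geq(\E\,\Xi)^2/\E\,\Xi^2$.
\end{Proof}

\begin{Proof}[Proof of Lemma \ref{scale}]
We call a pair $(t,\varphi)$ admissible if $t\geq m$, $\varphi:Z\to\R$ is $t$-Lipschitz, and $\int e^{-\varphi}dx\leq1$. Over such pairs we minimize
$$
\mathcal I(t,\varphi):=\int\varphi\,d\mu+2k\log(t/m).
$$
Since $\int e^{-m\|x\|_Z}dx=m!\,m^{-m}|B_Z|$, the pair $(m,\ m\|\cdot\|_Z+\log|B_Z|)$ is admissible. Hence
\begin{equation}\label{inf}
\inf\mathcal I\leq m+\log|B_Z|.
\end{equation}
Every admissible pair satisfies
$$
e^{-\varphi(x)}\leq\frac{e\,t^m}{|B_Z|}\int_{x+t^{-1}B_Z}e^{-\varphi(z)}\,dz.
$$
Integrating against $\mu$ and using Fubini's theorem, we get $\int e^{-\varphi}d\mu\leq ea\,t^k/|B_Z|$. By Jensen's inequality, $\mathcal I(t,\varphi)\geq k\log t-b$, with $b$ independent of the pair. So $t$ and $\int\varphi\,d\mu$, and therefore $\varphi(0)$, stay bounded along a minimizing sequence. By the Arzel\`a--Ascoli theorem and Fatou's lemma, there is a minimizer $(t,\varphi)$. It satisfies $\int e^{-\varphi}dx=1$, since otherwise we could subtract a positive constant from $\varphi$. Let $\xi$ have density $e^{-\varphi}$.

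If $\psi$ is bounded and $1$-Lipschitz, then for every $s\geq0$ the pair
$$\big(t+s,\ \varphi+s\psi+\log\E e^{-s\psi(\xi)}\big)$$
is admissible. The right derivative of $\mathcal I$ at $s=0$ is nonnegative, that is,
$$
\int\psi\,d\mu-\E\psi(\xi)+\frac{2k}t\geq0.
$$
Taking $\psi=\min\{\|\cdot\|_Z,N\}$ and letting $N\to\infty$, we see that $\E\|\xi\|_Z<\infty$. Truncation and dominated convergence then give \eqref{close} for all $1$-Lipschitz $\psi$. Finally, \eqref{close} with $\psi=\varphi/t$ and \eqref{inf} yield
$$
\E\varphi(\xi)\leq\int\varphi\,d\mu+2k\leq\log|B_Z|+m+2k-2k\log(t/m),
$$
which implies \eqref{entxi}.
\end{Proof}

\end{document}
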